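# GRASP Convergence: A short proof by one-sided comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

GRASP ranks the arguments of a debate by repeatedly replacing each strength with a ratio of defense to attack. Misra, Orvieto, Abebe and Cevher proved that this update is a contraction when the interactions are small enough, so that the strengths converge. Their proof passes through three lemmas and a symmetrized expansion of a difference of quotients. We prove the full theorem, including its damped variant, without any of these steps. The numerator and denominator of the update both lie in $[1,3/2]$. This gives invariance at once, and a one-line comparison gives contraction. The shorter argument also lowers the contraction factor from $3/4$ to $5/8$, which is optimal.

## 1 Introduction

Gradual argumentation semantics assign each argument a numerical strength that depends on the strengths of its neighbors [3, 6, 7]. On a graph with cycles this description is circular, and a convergence theorem is needed to turn it into a ranking.

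For GRASP (Gradual Ranking with Attacks and Support Propagation), that guarantee is Theorem 3.1 of Misra et al. [5]. Theirs is the only proof of it that we know. It derives invariance from operator-norm estimates for the deviation from the all-ones vector. For contraction, it puts two updates over a common denominator, expands the numerator in two ways, averages the expansions, and bounds four resulting factors. Each coordinate of the update, however, is just a ratio of two slowly varying numbers close to $1$.

> **Research question.** Can the convergence of GRASP be read off directly from the sizes of its numerator and denominator?

It can. We compare two values of one coordinate by changing first the numerator and then the denominator. Only an upper bound is needed, because the two points play symmetric roles.

**Contributions.**

- We give a short, self-contained proof of the **full convergence theorem**, treating the damped and undamped iterations together (§3, Appendix B).
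- We show that the resulting contraction factors are **optimal**, already for three arguments with the default defense matrix $D=W^2$ (Appendix C).

## 2 GRASP: A Ratio of Defense to Attack

### 2.1 Weighted Interaction Graphs

We use the setting of [5]. There are $d$ arguments and two matrices $W,D\in[0,\infty)^{d\times d}$. The entries $W_{ji}$ and $D_{ji}$ measure the attack and the defense that argument $i$ receives from argument $j$. No relation between the two matrices is assumed. We write $\|M\|_1:=\max_i\sum_j|M_{ji}|$ for the largest absolute column sum. All Lipschitz constants refer to the vector norm $\|\cdot\|_\infty$.

### 2.2 The GRASP Update Rule

**Undamped operator.** Given parameters $\alpha,\beta\ge0$, a nonnegative strength vector $s$ is updated to

$$
G(s)_i=\frac{1+\beta\sum_j D_{ji}s_j}{1+\alpha\sum_j W_{ji}s_j}. \tag{1}
$$

**Damped operator.** For a damping weight $\gamma\in(0,1]$, put

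$$
\widehat G(s)=(1-\gamma)s+\gamma\,G(s). \tag{2}
$$

The choice $\gamma=1$ gives back $G$.

## 3 Convergence of the GRASP Operator

The following is Theorem 3.1 of [5], with explicit contraction factors added.

**Theorem 3.1.** *Let $\mathcal S:=\{s\in\mathbb R^d:\|s-\mathbf 1\|_\infty\le1\}=[0,2]^d$. Suppose that $W,D$ are entrywise nonnegative and that $\alpha,\beta\ge0$ satisfy*

$$
\alpha\|W\|_1\le\tfrac14,\qquad \beta\|D\|_1\le\tfrac14 .
$$

*Then $G(\mathcal S)\subseteq\mathcal S$, and $G$ is a contraction on $\mathcal S$ with factor $5/8$. It has exactly one fixed point $s^*\in\mathcal S$, and its iterates converge to $s^*$ from every starting point in $\mathcal S$. For each $\gamma\in(0,1]$ the same holds for $\widehat G$, with the same fixed point and with factor $1-3\gamma/8$.*

The proof is in Appendix B. Table 1 shows what replaces each step of the original argument.

| | Misra et al. [5, Appendix C] | This paper |
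|---|---|---|
| **Objects estimated** | Vectors, using a lemma on entrywise products | One ratio of positive numbers |
| **Invariance** | A lemma that rewrites $G(s)-\mathbf 1$ and bounds the operator $\beta D^\top-\alpha W^\top$ | A ratio of numbers in $[1,3/2]$ lies in $[0,2]$ |
| **Contraction** | A lemma that averages two expansions and bounds four factors | One line of inequalities |
| **Factor** | $3/4$ | $5/8$, which is optimal |

*Table 1: The two proofs of Theorem 3.1. Both end with the contraction principle.*

## 4 Conclusion and Discussion

The convergence of GRASP rests on two facts about its numerator and denominator: they lie in $[1,3/2]$, and they are $\frac14$-Lipschitz. The contraction factor is $\frac14+\frac32\cdot\frac14$. The first term is the cost of changing the defense, and the second is the cost of changing the attack.

**Limitations and Future Work.** Like the original theorem, ours assumes small interactions. It does not explain the convergence reported in [5] on dense, unnormalized graphs with $\alpha=1$. Our optimality claim concerns the worst-case Lipschitz constant on $\mathcal S$, and individual trajectories may converge faster.

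# Appendix

## A Related Work

**Contraction in gradual semantics.** GRASP extends the H-categorizer of Besnard and Hunter [3] by a defense term. For semantics with both attacks and supports, Mossakowski and Neuhaus [6] obtained convergence from derivative bounds. Potyka [7, Proposition 3.3] unified their results through the contraction principle, multiplying the Lipschitz constants of an aggregation function and an influence function at each argument. Alfano et al. [1] refined this criterion for their ratio-sensitive semantics. To use such a criterion for GRASP, one would still need a Lipschitz bound for the ratio (1).

**Positioning.** The operator, the theorem, the box $\mathcal S$, and the plan of proving invariance and then contraction are due to Misra et al. [5]. Varying a numerator and a denominator one at a time is the textbook device behind the quotient rule, and it also underlies each of their two expansions. Our contribution is to bound both terms of the ratio first and then use that device as a one-sided inequality, which makes all three lemmas unnecessary. The better constant comes from the bound $G(s)_i\le3/2$, where [5] uses $2$. Inserting our bound into their Lipschitz lemma would also give $5/8$.

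## B Proofs

### B.1 Preliminaries

The only general tool we need is Banach's contraction principle [2], which [5] also uses. For completeness we include the standard proof for compact sets, usually associated with Edelstein's theorem [4].

**Theorem B.1 (Contraction principle).** *Let $K\subset\mathbb R^d$ be nonempty and compact, and let $F:K\to K$ be $\ell$-Lipschitz with $0\le\ell<1$. Then $F$ has a unique fixed point $s^*$, and $F^k(s)\to s^*$ for every $s\in K$.*

*Proof.* Let $s^*$ minimize $r(s)=\|F(s)-s\|_\infty$ on $K$. Then $r(s^*)\le r(F(s^*))\le\ell\,r(s^*)$, so $s^*$ is fixed. The bound $\|F^k(s)-s^*\|_\infty\le\ell^k\|s-s^*\|_\infty$ gives convergence and uniqueness. ∎

### B.2 Proof of Theorem 3.1

*Proof.* Fix $i$, and write (1) as $G(s)_i=p(s)/q(s)$. Each of $p,q$ is $1$ plus a linear form whose coefficients are nonnegative and sum to at most $\frac14$. So on $\mathcal S=[0,2]^d$ both take values in $[1,\frac32]$, and both are $\frac14$-Lipschitz.

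**Invariance.** It follows that $0<p/q\le\frac32$ on $\mathcal S$. Hence $G(\mathcal S)\subseteq\mathcal S$.

**Contraction.** Let $x,y\in\mathcal S$ and $\varepsilon=\frac14\|x-y\|_\infty$. We have $p(x)\le p(y)+\varepsilon$ and $q(x)\ge1$, and also $q(y)\le q(x)+\varepsilon\le(1+\varepsilon)q(x)$. Therefore

$$
\frac{p(x)}{q(x)}
\;\le\;\frac{p(y)}{q(x)}+\varepsilon
\;\le\;(1+\varepsilon)\,\frac{p(y)}{q(y)}+\varepsilon
\;\le\;\frac{p(y)}{q(y)}+\frac52\,\varepsilon ,
$$

where the last step uses $p/q\le\frac32$. This holds for every $i$, and also with $x$ and $y$ exchanged. Thus $\|G(x)-G(y)\|_\infty\le\frac52\varepsilon=\frac58\|x-y\|_\infty$.

**Damping and convergence.** Since $\mathcal S$ is convex, $\widehat G$ maps $\mathcal S$ into itself. By (2), its Lipschitz constant is at most $(1-\gamma)+\frac58\gamma=1-\frac38\gamma<1$. Since $\gamma>0$, it has the same fixed points as $G$. Theorem B.1 gives the remaining claims for both maps. ∎

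## C Illustrative Example: The Contraction Factors Are Optimal

This example is not needed for the proof. Take three arguments, where argument $3$ attacks argument $2$, which attacks argument $1$:

$$
W=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},
\qquad
D=W^2=\begin{bmatrix}0&0&0\\0&0&0\\1&0&0\end{bmatrix}.
$$

Here $\|W\|_1=\|D\|_1=1$, so $\alpha=\beta=\frac14$ satisfies the hypotheses of Theorem 3.1. With this choice,

$$
G(s)_1=\frac{4+s_3}{4+s_2}.
$$

For $0<t\le2$, the points $x=(t,0,2)$ and $y=(0,t,2-t)$ lie in $\mathcal S$, and $\|x-y\|_\infty=t$. We compute

$$
G(x)_1-G(y)_1=\frac32-\frac{6-t}{4+t}=\frac{5t}{8+2t}.
$$

Consequently,

$$
\frac{\|\widehat G(x)-\widehat G(y)\|_\infty}{\|x-y\|_\infty}
\;\ge\;1-\gamma+\frac{5\gamma}{8+2t}
\;\longrightarrow\;1-\frac{3\gamma}{8}
\qquad\text{as } t\to0 .
$$

**Takeaway.** Under the hypotheses of Theorem 3.1, the factor $1-3\gamma/8$ cannot be lowered for any $\gamma\in(0,1]$. In particular, $5/8$ is optimal for the undamped operator.
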